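\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hbeta}{\hat{\beta}}
\newcommand{\hgamma}{\hat{\gamma}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\big[#1\big]}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\begin{document}

\title{A Short Proof of the Convergence Rate of\\ Multi-class Generalized Binary Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
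This paper concerns the number of noisy demonstrations needed to identify a task. Melo and Lopes proposed an active learning algorithm for this problem, GBS-IRL, and their main theorem bounds its error probability after $t$ queries by $\abs{\Hs}(1-\lambda)^t$, for an explicit rate $\lambda$. We give a short, self-contained proof with the same rate. It consists of a union bound and the contraction of one potential function. It never computes the normalizing constant of the posterior, and it has no case analysis of the target on neighboring states. The proof covers the algorithm exactly as published, including a situation that the original argument misses. It also shows that the randomized queries of GBS-IRL can be removed, and it extends to $k$-neighborly hypothesis spaces.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}

In \emph{inverse reinforcement learning} (IRL), an agent infers a task from the actions of an expert. In \emph{active} IRL, the agent also chooses the states in which the expert must act. With finitely many candidate tasks, this is a search problem with unreliable answers, and a natural strategy is to ask where the plausible candidates disagree most.

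\citet{melo13} turned this strategy into the algorithm GBS-IRL, a multi-class form of \emph{generalized binary search} (GBS). Their main result, Theorem~2 of their paper, states that the error probability decays exponentially, at a rate determined by the noise and by a coherence parameter. Their proof follows the posterior odds against the target. It expands the expected change in the normalized posterior, proves a dichotomy for the available queries, and then treats three situations according to what the target prescribes in two neighboring states.

Our proof rests on two observations. First, the weight of a hypothesis \emph{relative to the target} shrinks in expectation whenever the two disagree at the query, and is otherwise unchanged. Second, a union bound that does not mention the target shows that queries expose substantial disagreement, unless one hypothesis holds most of the mass. We therefore sum the relative weights, after rescaling them so that no hypothesis contributes more than half of the sum. This sum contracts in expectation at every step.

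We next review earlier work and list our contributions. Section~\ref{Sec:Background} describes the model, and Section~\ref{Sec:Active} states the algorithm and the results. Section~\ref{Sec:Example} compares the two arguments on a small example, and Section~\ref{Sec:Discussion} concludes. The whole proof of the main theorem is in Appendices~\ref{Proof:Dissent} and~\ref{Proof:Rate}, and it invokes no result from the works cited.

\subsection{Related Work}
\label{Subsec:Related}

\citet{burnashev74} analyzed noisy binary search by applying Markov's inequality to the posterior odds against the target. \citet{nowak09,nowak11} carried this method to general binary hypothesis spaces, using the neighborly condition and the coherence parameter. He remarks that the plain greedy rule does not readily yield a one-step contraction, and he therefore randomizes between neighboring queries. The analysis of \citet{melo13} adapts his to several classes. These are the closest works to ours, and they contain the only earlier arguments for this bound that we know of. The use of connectivity and coherence in our Lemma~\ref{Lemma:Dissent} is Nowak's.

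Special treatment of a dominant hypothesis also has precedents. For noisy search in graphs, \citet{dereniowski25} follow the total weight outside the heaviest vertex, amortizing over the periods in which one vertex dominates. For agnostic active learning, \citet{price23} cap the weight of heavy regions. Their potential adds the logarithm of the target's share of all the weight to the logarithm of its share outside those regions. Our potential is closely related to theirs and borrows this idea. Here the cap appears only in the analysis, and we write the potential as a minimum of linear functions, which gives the exact rate in one step.

Finally, \citet{naghshvar15} bound the expected number of queries for a different multi-class rule, based on the extrinsic Jensen--Shannon divergence. \citet{mussmann18} weaken the neighborly condition for noiseless GBS.

\subsection{Contributions}
\label{Subsec:Contributions}

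This paper provides:
\begin{itemize}
\item A \emph{short proof of the convergence rate of GBS-IRL}, with the rate stated by \citet{melo13}. It also closes a gap in their argument (Section~\ref{Sec:Example}).
\item The \emph{same guarantee for the greedy rule}, by the same proof. For this rule, Corollary~2 of \citet{melo13} applies only while some state remains sufficiently uncertain.
\item An \emph{extension to $k$-neighborly spaces}, for every $k\geq1$.
\end{itemize}

\section{Background and Notation}
\label{Sec:Background}

We work in the setting of \citet{melo13} and recall the parts that the theorem uses.

\subsection{Tasks as Hypotheses}

Consider a Markov decision process with state space $\X$ and finite action space $\A$, where $\abs{\A}\geq2$, and a finite set of candidate rewards. As in the original theorem, each reward has a unique optimal action in every state, and rewards with the same optimal policy are identified. The candidates thus form a finite set $\Hs$ of distinct maps $h:\X\to\A$, one of which is the \emph{target} $h^*$. We write $h(x,a)=1$ if $h(x)=a$ and $h(x,a)=-1$ otherwise. The dynamics of the process play no further role.

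\subsection{Bayesian Learning from a Noisy Expert}

When queried at $x$, the expert answers $h^*(x)$ with probability $\gamma^*(x)$ and each other action with probability $\beta^*(x)$, independently of the past. Let $\alpha=\sup_x\beta^*(x)$. The learner uses positive estimates $\hgamma(x)$ and $\hbeta(x)$ of these probabilities, with $\hgamma(x)+(\abs{\A}-1)\hbeta(x)=1$. It starts from a prior $p_0$ on $\Hs$ and, on receiving the answer $a_{t+1}$ at state $x_{t+1}$, sets
\begin{equation}\label{Eq:Update}
p_{t+1}(h)\propto p_t(h)\cdot
\begin{cases}
\hgamma(x_{t+1}) & \text{if } h(x_{t+1})=a_{t+1},\\
\hbeta(x_{t+1}) & \text{otherwise.}
\end{cases}
\end{equation}
Its estimate $\hat{h}_t$ is any maximizer of $p_t$. We write $\F_t$ for the history of the first $t$ queries and answers.

The noise enters the rate through $\eps=\inf_x\eps(x)$, where
\begin{equation}\label{Eq:eps}
\eps(x)=\gamma^*(x)\left(1-\frac{\hbeta(x)}{\hgamma(x)}\right)+\beta^*(x)\left(1-\frac{\hgamma(x)}{\hbeta(x)}\right)<1.
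\end{equation}
This expression factors as $(\hgamma-\hbeta)(\gamma^*/\hgamma-\beta^*/\hbeta)$. If $\hbeta(x)>\alpha$, then $\beta^*/\hbeta<1<\gamma^*/\hgamma$, so $\eps(x)$ has the sign of $\hgamma(x)-\hbeta(x)$.

\section{Convergence of Multi-class Generalized Binary Search}
\label{Sec:Active}

\subsection{Preliminaries}

Two notions describe how $\Hs$ sits on $\X$.\footnote{\citet{melo13} phrase them in terms of the finitely many cells of $\X$ on which all hypotheses are constant. States in one cell are $0$-neighbors, so the two formulations agree. The finiteness of this partition also ensures that the extrema below are attained.}

\begin{definition}[$k$-neighborly]
States $x$ and $y$ are \emph{$k$-neighbors} if $h(x)\neq h(y)$ for at most $k$ hypotheses $h$. The pair $(\X,\Hs)$ is \emph{$k$-neighborly} if the graph on $\X$ that joins $k$-neighbors is connected.
\end{definition}

\begin{definition}[Coherence]
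With $\mu$ ranging over finitely supported distributions on $\X$, the \emph{coherence parameter} is
\[
c^*=\max_{a\in\A}\,\min_\mu\,\max_{h\in\Hs}\,\sum_x\mu(x)h(x,a).
\]
\end{definition}

For a distribution $p$ on $\Hs$, the \emph{weighted prediction} at $x$ is
\[
W(p,x)=\max_{a\in\A}\sum_{h\in\Hs}p(h)h(x,a).
\]
The maximizing actions are said to be \emph{predicted} at $x$, and they form the set $A^*(p,x)$. It is convenient to work with the \emph{dissent} at $x$,
\begin{equation}\label{Eq:d}
d(p,x)=\frac{1-W(p,x)}{2}=\min_{a\in\A}\,p\set{h: h(x)\neq a},
\end{equation}
which is the mass opposed to a predicted action. We also set
\[
u(p)=\min\Big\{\frac12,\;1-\max_hp(h)\Big\},
\qquad
\kappa=\min\set{\frac{1-c^*}{2},\frac14}.
\]

\subsection{The Rate of GBS-IRL}
\label{Subsec:Rate}

Algorithm~\ref{Alg:GBS} contains the first two versions of GBS-IRL. Version~1 is the subject of the original theorem, and version~2 is the greedy rule. All ties may be broken arbitrarily.\footnote{The proofs are unchanged if the test in line~3 compares one chosen element of each set $A^*$, or if its inequalities are not strict.}

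\begin{algorithm}[!tb]
\caption{GBS-IRL, versions 1 and 2 \citep{melo13}}\label{Alg:GBS}
\begin{algorithmic}[1]
\FOR{$t=0,1,\ldots$}
\STATE Let $c_t=\min_xW(p_t,x)$
\IF{running version~1, and some $1$-neighbors $x,y$ satisfy $W(p_t,x)>c_t$, $W(p_t,y)>c_t$ and $A^*(p_t,x)\neq A^*(p_t,y)$}
\STATE Let $x_{t+1}$ be $x$ or $y$, each with probability $1/2$
\ELSE
\STATE Let $x_{t+1}$ be a minimizer of $W(p_t,\cdot)$ \quad(a \emph{greedy query})
\ENDIF
\STATE Query $x_{t+1}$, receive $a_{t+1}$ and compute $p_{t+1}$ by \eqref{Eq:Update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

We need only one property of the queries.

\begin{lemma}\label{Lemma:Dissent}
If $(\X,\Hs)$ is $1$-neighborly, then both versions of Algorithm~\ref{Alg:GBS} satisfy
\begin{equation}\label{Eq:Dissent}
\EE{d(p_t,x_{t+1})\mid\F_t}\geq2\kappa\,u(p_t).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{Proof:Dissent}.
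\end{proof}

Thus the expected dissent is at least $\kappa$ when no hypothesis has a majority of the mass. When one does, it is at least a fraction $2\kappa$ of the remaining mass. This is enough for the main theorem.

\begin{theorem}[Convergence Rate]\label{Theo:Rate}
Suppose that $(\X,\Hs)$ is $1$-neighborly, that $\alpha<\hbeta(x)\leq\hgamma(x)$ for all $x$, and that $p_0(h^*)>0$. Then, for both versions of Algorithm~\ref{Alg:GBS} and all $t\geq0$,
\begin{equation}\label{Eq:Rate}
\PP{\hat{h}_t\neq h^*}\leq\frac{(1-\lambda)^t}{2p_0(h^*)},
\qquad\text{where }\lambda=\eps\kappa=\eps\min\set{\frac{1-c^*}{2},\frac14}.
\end{equation}
In particular, for the uniform prior, and more generally whenever $p_0(h^*)\geq1/(2\abs{\Hs})$,
\begin{equation}\label{Eq:Original}
\PP{\hat{h}_t\neq h^*}\leq\abs{\Hs}(1-\lambda)^t.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{Proof:Rate}.
\end{proof}

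For version~1, inequality \eqref{Eq:Original} is Theorem~2 of \citet{melo13}. Their sample complexity bound follows from \eqref{Eq:Rate} and $1-\lambda\leq e^{-\lambda}$.

\begin{corollary}[Sample Complexity]
In Theorem~\ref{Theo:Rate}, let the prior be uniform, and let $\lambda>0$ and $\delta>0$. Then $\PP{\hat{h}_t=h^*}>1-\delta$ for every $t\geq\lambda^{-1}\log(\abs{\Hs}/\delta)$.
\end{corollary}

\subsection{Discussion and Extensions}
\label{Subsec:Extensions}

Theorem~\ref{Theo:Rate} spells out two conditions that are implicit in the original statement. We explain why neither loses anything, and then relax the neighborly condition.

\subsubsection*{The Noise Estimates:}

If $\hbeta(x)>\alpha$ everywhere but $\hbeta(x)>\hgamma(x)$ at some state, then $\eps<0$ and $\lambda\leq0$. In that case \eqref{Eq:Original} holds trivially.

\subsubsection*{The Prior:}

The original statement names no prior, whereas \citet{nowak11} takes it to be uniform. For a fixed target, \eqref{Eq:Original} cannot hold for all priors (Section~\ref{Sec:Example}). The original argument has the leading constant $(1-p_0(h^*))/p_0(h^*)$, which is at most $\abs{\Hs}$ only when $p_0(h^*)\geq1/(\abs{\Hs}+1)$. Theorem~\ref{Theo:Rate} covers all such priors. If instead the target is drawn from $p_0$, then averaging \eqref{Eq:Rate} over $h^*$ gives \eqref{Eq:Original} for every prior.

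\subsubsection*{Beyond $1$-Neighborly Spaces:}

The neighborly condition is used only to obtain \eqref{Eq:Dissent}. Weaker conditions give the same inequality with a smaller constant.

\begin{theorem}[Convergence Rate, General Spaces]\label{Theo:General}
Keep the assumptions of Theorem~\ref{Theo:Rate}, except for the $1$-neighborly condition. Then \eqref{Eq:Rate} holds with $\lambda=\eps/(2\abs{\Hs})$. If $(\X,\Hs)$ is $k$-neighborly for some $k\geq1$, it also holds with
\[
\lambda=\eps\min\set{\frac{1-c^*}{2},\frac{1}{2(k+1)}}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{Proof:General}.
\end{proof}

In particular, both versions are consistent on every finite hypothesis space whenever $\eps>0$.

\section{An Illustrative Example}
\label{Sec:Example}

The original proof aims to show that the odds $C_t=(1-p_t(h^*))/p_t(h^*)$ contract in expectation by the factor $1-\lambda$ at each step. To do so, it asserts that $c_t<c^*$ whenever no pair passes the test in line~3 \citep[Appendix~A.4]{melo13}. This overlooks pairs that fail the test because one of their states attains the minimum $c_t$. The following example shows that the claimed contraction can then fail.

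Let $\X=\set{0,1,2,3}$, $\A=\set{0,1}$ and $\Hs=\set{h_1,h_2,h_3}$, where $h_i(x)=1$ exactly when $x\geq i$. Take $h^*=h_3$ and constant noise levels $0<\beta^*<\hbeta<1/2$, and put $\theta=\hbeta/\hgamma$. Distinct states are $1$-neighbors exactly when they are consecutive. Also $c^*=-1$, so $\lambda=\eps/4$. Suppose that
\[
p_t=(\ell,\;1-\ell-r,\;r),\qquad 0<r<\ell<1/5.
\]
The weighted predictions at the four states are $1$, $1-2\ell$, $1-2r$, $1$, and the predicted actions are $0,0,1,1$. The only candidate pair is $\set{1,2}$, and it fails the test because $W(p_t,1)=c_t$. The algorithm queries state~$1$, where only $h_1$ disagrees with the target. By the first step of Appendix~\ref{Proof:Rate},
\[
\EE{C_{t+1}\mid\F_t}=\Big(1-\frac{\eps\ell}{1-r}\Big)C_t>(1-\lambda)C_t,
\]
and the factor tends to $1$ as $\ell\to0$.

Such posteriors occur with positive probability from the uniform prior. If ties are broken toward state~$1$ and the answers happen to agree with $h_2$, the queries alternate between states $1$ and $2$. Then $p_{2n+1}$ is proportional to $(\theta^{n+1},1,\theta^n)$.

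The query is nevertheless useful, because it tests the stronger rival of the dominant hypothesis $h_2$. Our potential registers this progress. At the posterior above it equals
\[
\Phi_t=2\sqrt{\frac{p_t(h_2)}{p_t(h^*)}\cdot\frac{p_t(h_1)+p_t(h_3)}{p_t(h^*)}}.
\]
Since $h_1$ carries more than half of the second factor, the expected potential is multiplied by at most $\sqrt{1-\eps/2}\leq1-\eps/4$.

The same space shows why the prior matters. Fix $t$ with $3(1-\lambda)^t<1$. One answer changes a ratio of weights by a factor of at most $1/\theta$. Hence, if $p_0(h^*)<\theta^tp_0(h_2)$, then $\hat{h}_t\neq h^*$ with certainty, and \eqref{Eq:Original} fails.

\section{Discussion}
\label{Sec:Discussion}

The proof separates the geometry of the problem from its noise. Lemma~\ref{Lemma:Dissent} involves neither the target nor the noise, and the potential argument uses nothing about the queries beyond \eqref{Eq:Dissent}. Any query rule that satisfies this inequality with some constant $\kappa$ therefore converges at rate $\eps\kappa$. The greedy rule maximizes the dissent at every posterior, which explains why it needs no randomization. We make no claim that the resulting rates are optimal.

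\appendix

\section{Proofs}
\label{App:Proofs}

When a single step $t$ is under consideration, we write $p=p_t$, $u=u(p)$ and $d(x)=d(p,x)$. By \eqref{Eq:d}, a greedy query maximizes $d$.

\subsection{Proof of Lemma~\ref{Lemma:Dissent}}
\label{Proof:Dissent}

Suppose that distinct actions $a$ and $b$ are predicted at $1$-neighbors $x$ and $y$, respectively. At most one hypothesis has both $h(x)=a$ and $h(y)=b$. Every other hypothesis is counted in $d(x)$ or in $d(y)$, so
\begin{equation}\label{Eq:Pair}
\frac{d(x)+d(y)}{2}\geq\frac{1-\max_hp(h)}{2}\geq\frac u2\geq2\kappa u.
\end{equation}
Every pair used in line~4 is of this kind, and a greedy query has dissent at least as large as this average. This proves \eqref{Eq:Dissent} whenever such a pair exists.

If none exists, the query is greedy and, by connectivity, one action $a$ is predicted at every state. Take the minimizing $\mu$ for this action in the definition of $c^*$. Then
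\[
\min_xW(p,x)\leq\sum_x\mu(x)W(p,x)=\sum_hp(h)\sum_x\mu(x)h(x,a)\leq c^*.
\]
Hence $d(x_{t+1})\geq(1-c^*)/2\geq\kappa\geq2\kappa u$. \qed

\subsection{Proof of Theorem~\ref{Theo:Rate}}
\label{Proof:Rate}

The update \eqref{Eq:Update} preserves the support of the prior. If $p_0(h^*)=1$, there is never an error. We may therefore assume that $0<p_t(h^*)<1$, and hence that $u(p_t)>0$, for all $t$.

\paragraph{Relative weights.}
Let $L_t(h)=p_t(h)/p_t(h^*)$. Given the query $x_{t+1}=x$, let $D=\set{h:h(x)\neq h^*(x)}$. For $h\notin D$, the update leaves $L_t(h)$ unchanged. For $h\in D$, it multiplies $L_t(h)$ by $\hbeta(x)/\hgamma(x)$ with probability $\gamma^*(x)$, by $\hgamma(x)/\hbeta(x)$ with probability $\beta^*(x)$, and by $1$ otherwise. By \eqref{Eq:eps}, the mean of this multiplier is $1-\eps(x)\leq1-\eps$.

\paragraph{The potential.}
For $g\in\Hs$ and $0<s\leq1$, define
\[
\Phi_t(g,s)=sL_t(g)+\sum_{h\neq g}\frac{L_t(h)}{s},
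\qquad
\Phi_t=\min_{g,s}\Phi_t(g,s).
\]
We have $p(h^*)\Phi_t(g,s)=sp(g)+(1-p(g))/s$. If $p(g)\leq1/2$, this is least at $s=1$, where it equals $1$. If $p(g)>1/2$, it is least at the $s<1$ that makes its two terms equal, where it is less than $1$. So the minimum exists, and a minimizer $(g,s)$, which we now fix, satisfies
\begin{equation}\label{Eq:Minimizer}
p(h^*)\Phi_t=\frac{2u}{s},
\qquad\text{and}\qquad
sp(g)=\frac{1-p(g)}{s}\quad\text{if } s<1.
\end{equation}

\paragraph{Contraction.}
The terms of $p(h^*)\Phi_t(g,s)$ indexed by $D$ add up to at least $d(x)/s$. Indeed, if $s=1$ or $g\notin D$, they add up to $p(D)/s$. Otherwise they include $sp(g)=(1-p(g))/s$. Both $p(D)$ and $1-p(g)$ are at least $d(x)$, by \eqref{Eq:d} with $a=h^*(x)$ and $a=g(x)$, respectively.

By \eqref{Eq:Minimizer}, these terms make up at least a fraction $d(x)/(2u)$ of the potential. Since $\Phi_{t+1}\leq\Phi_{t+1}(g,s)$ and $\eps\geq0$, linearity of expectation gives
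\[
\EE{\Phi_{t+1}\mid\F_t,\,x_{t+1}=x}\leq\Big(1-\eps\,\frac{d(x)}{2u}\Big)\Phi_t.
\]
Averaging over the query with \eqref{Eq:Dissent}, we obtain $\EE{\Phi_{t+1}\mid\F_t}\leq(1-\lambda)\Phi_t$.

\paragraph{Conclusion.}
Taking $s=1$ shows that $\Phi_0\leq1/p_0(h^*)$. If $\hat{h}_t\neq h^*$, these two hypotheses both have $L_t\geq1$, and at most one of them is $g$. Thus $\Phi_t\geq s+1/s\geq2$. By Markov's inequality,
\[
\PP{\hat{h}_t\neq h^*}\leq\frac{\EE{\Phi_t}}{2}\leq\frac{(1-\lambda)^t}{2p_0(h^*)},
\]
which is \eqref{Eq:Rate}. \qed

\subsection{Proof of Theorem~\ref{Theo:General}}
\label{Proof:General}

We may assume that $\abs{\Hs}\geq2$. By Appendix~\ref{Proof:Rate}, it suffices to prove \eqref{Eq:Dissent} with $\kappa$ replaced by $1/(2\abs{\Hs})$ for the first claim, and by $\min\set{(1-c^*)/2,1/(2k+2)}$ for the second. Both constants are at most $1/4$, so \eqref{Eq:Pair} still handles the queries of line~4. It remains to bound the dissent $\bar d=\max_xd(x)$ of a greedy query.

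Let $g$ maximize $p$. As in the noiseless analysis of \citet{nowak11}, we use the fact that hypotheses are distinct. Any $h\neq g$ differs from $g$ at some state, and there every action is opposed by at least one of the two. Hence $p(h)=\min\set{p(h),p(g)}\leq\bar d$. Summing over $h\neq g$ gives $u\leq1-p(g)\leq\abs{\Hs}\bar d$, which proves the first claim.

Now let $(\X,\Hs)$ be $k$-neighborly. If one action is predicted everywhere, then $\bar d\geq(1-c^*)/2\geq(1-c^*)u$, as in Appendix~\ref{Proof:Dissent}. Otherwise, distinct actions $a$ and $b$ are predicted at some $k$-neighbors $x$ and $y$. At most $k$ hypotheses have both $h(x)=a$ and $h(y)=b$, and their total mass is at most $p(g)+(k-1)\bar d$. Therefore
\[
2\bar d\geq d(x)+d(y)\geq1-p(g)-(k-1)\bar d,
\]
so $\bar d\geq u/(k+1)$. This proves the second claim. \qed

\end{document}
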